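\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox}
\usepackage[authoryear,square]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\med}{\operatorname{med}}
\newcommand{\clip}{\operatorname{clip}}
\allowdisplaybreaks

\title{\bf An Optimal Universally Strategyproof Mechanism for Heterogeneous Facility Location with Limited Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of building one of two facilities in the segment $[0,1]$, for agents who have positions in the segment and approve one or both facilities. When positions and preferences are both private, the best known strategyproof approximation of the social welfare is $2$. Deligkas, Filos-Ratsikas and Voudouris asked whether randomization helps, and conjectured that a variant of Random Dictatorship achieves $3/2$. We give a universally strategyproof mechanism with approximation ratio $4/3$, and show that no universally strategyproof mechanism does better, even if the preferences are public. We also give a universally group-strategyproof mechanism with ratio $(2+2\sqrt{15})/7<1.393$, and we prove the conjecture.
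\end{abstract}

\section{Introduction}
Facility location has been the standard test case for approximate mechanism design without money since the work of \citet{PT13}. In its heterogeneous versions the facilities offer different services, so an agent cares both about what is built and about where. \citet{DFV} added a budget to this picture: two facilities are available, but only one can be built. A mechanism must then run an election and solve a location problem at once.

The two tasks interfere. It is natural to put the chosen facility at the median of the agents who approve it. But an agent who approves both facilities may then hide one approval, in order to promote the facility whose median is nearer to her. The best known mechanism for fully private information avoids this by ignoring the positions. It builds the more popular facility at $1/2$ and has approximation ratio $2$, which is optimal among deterministic mechanisms. Whether randomization can do significantly better was left open. We show that it can, and we find the exact answer for universally strategyproof mechanisms.

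\subsection{Our setting}
We use the model of \citet{DFV}. Each agent has a position in $[0,1]$ and approves one or both of the two facilities. If the facility that is built is one she approves, her utility is one minus her distance from it. Otherwise it is zero. The objective is the social welfare, that is, the sum of the utilities. Agents can lie about everything in the \emph{general} setting, only about positions in the \emph{known-preferences} setting, and only about approvals in the \emph{known-positions} setting.

\begin{table}[t]
\centering
\begin{tabular}{l||c|c}
 & \citet{DFV} & This paper\\ \hline
General & $(1,2]$ & $4/3$\\ \hline
Known-preferences & $[4/3^\star,4/3]$ & $4/3$\\ \hline
Known-positions & $(1,3/2]$ & at most $4/3$
\end{tabular}
\caption{Bounds for universally strategyproof mechanisms. A single number is a tight bound. The lower bound marked $\star$ was proved only for Random-Median mechanisms.}
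\label{tab}
\end{table}

\subsection{Discussion of our results}
Table~\ref{tab} compares our bounds with the previous ones. We begin in the general setting with the \emph{Offer mechanism}, which offers a random facility to a random agent and builds the other facility at its median if she declines. It is universally group-strategyproof and has ratio $(2+2\sqrt{15})/7\approx1.392$ (Theorem~\ref{thm:offer}). This is already below the ratio $3/2$ that was known for public positions.

Our main result is that a lottery over the Offer mechanism and two other rules is universally strategyproof in the general setting and has ratio $4/3$ (Theorem~\ref{thm:main}). This guarantee previously required public preferences. No universally strategyproof mechanism beats $4/3$, even with public preferences (Theorem~\ref{thm:lower}). So, for such mechanisms, private preferences cost nothing in the worst case. The lower bound does not cover mechanisms that are only strategyproof in expectation.

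Finally, we prove that Random Dictatorship with proportional tie-breaking has ratio $3/2$ (Theorem~\ref{thm:rd}). This is Conjecture~7.3 of \citet{DFV}.\footnote{Statement numbers, and the bounds quoted in Table~\ref{tab}, refer to the arXiv version of that paper.}

\subsection{Related Work}
The closest work is that of \citet{DFV}. Their Middle mechanism has ratio $2$ in the general setting, their Mirror mechanism has ratio $4/3$ with known preferences, and their version of Random Dictatorship has ratio $3/2$ with known positions. They show that Mirror is optimal among \emph{Random-Median} mechanisms, which draw a facility according to the preferences alone and place it at the median of its approvers. We know of no later improvement of these upper bounds. Follow-up work has instead changed the model. \citet{FFLL} study fractional preferences. \citet{KV25} allow only given candidate locations; there, with two facilities and private positions, randomized mechanisms cannot beat $2$.

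We borrow several ideas. Medians and other order statistics are the classical strategyproof rules on a line \citep{Moulin80}, and a random order statistic is used by \citet{ALSW22}. The Offer mechanism is a modification of random dictatorship \citep{Gibbard77}. Writing a line metric as an average of cuts is standard \citep{DL97}. So is mixing mechanisms whose bad instances differ; see \citet{MP26} for a recent example in facility location. The facility probabilities of our main mechanism are modeled on those of Mirror, and our lower bound uses the instances of \citet[Theorems 4.1 and 4.5]{DFV}.

\section{Preliminaries}
There are $n$ agents and two facilities. Agent $i$ has a position $x_i\in[0,1]$ and a preference $(t_{i1},t_{i2})\in\{(1,0),(0,1),(1,1)\}$, where $t_{ij}=1$ means that she approves facility $j$. Let $n_j$ be the number of agents who approve $j$. An outcome $(j,y)$ builds facility $j$ at $y\in[0,1]$ and gives agent $i$ utility $t_{ij}(1-|x_i-y|)$. The sum of these utilities is the social welfare $W(j,y)$, and $W^*$ denotes its maximum over outcomes. The \emph{approximation ratio} of a mechanism is the supremum, over instances, of $W^*$ divided by the expected welfare of the mechanism.

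A deterministic mechanism is \emph{strategyproof} if no agent can ever gain by misreporting. It is \emph{group-strategyproof} if no coalition has a joint misreport from which all its members strictly gain. A randomized mechanism is \emph{universally} (group-)strategyproof if, for each $n$, it is a fixed distribution over deterministic (group-)strategyproof mechanisms. Universal strategyproofness implies \emph{strategyproofness in expectation}, which requires only that no misreport increases an agent's expected utility. We write $\clip(z)=\min\{1,\max\{0,z\}\}$.

\paragraph{Cuts.} A \emph{cut} $\theta\in[0,1]$ splits the segment into a left side $[0,\theta]$ and a right side $(\theta,1]$. The \emph{value} $W_\theta(j,y)$ of an outcome is the number of approvers of $j$ on the same side as $y$. There are four such counts, one for each facility and side. Let $W^*_\theta$ be the largest.

\begin{lemma}\label{lem:cut}
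Let $v>0$. If the expected value of a mechanism's outcome is at least $vW_\theta^*$ for every instance and every cut $\theta$, then its approximation ratio is at most $1/v$.
\end{lemma}
\begin{proof}
The cuts that separate $x_i$ from $y$ have measure $|x_i-y|$, so $W(j,y)=\int_0^1W_\theta(j,y)\,d\theta$. Hence the expected welfare is at least $v\int_0^1W^*_\theta\,d\theta\ge vW^*$.
\end{proof}

\paragraph{Medians.} Let $\med_j$ be the $\lceil n_j/2\rceil$-th smallest position of an approver of $j$, or $1/2$ if $n_j=0$. When $n_j>0$, the point $\med_j$ is on the left of a cut exactly when the left side has at least as many approvers of $j$ as the right side. In particular, the value of $(j,\med_j)$ is the larger of the two counts of facility $j$.

\begin{lemma}\label{lem:median}
For fixed $j$, the mechanism that outputs $(j,\med_j)$ is group-strategyproof in the general setting.
\end{lemma}
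\begin{proof}
Suppose that a coalition moves the facility from $y$ to $y'$ and all members gain. Then they all truly approve $j$. If $y'>y$, they all lie on the right of the cut $\theta=y$. Their misreports can neither lower the left count nor raise the right count, so $y'\le y$, a contradiction. If $y'<y$, take a cut $\theta<y$ that has $y'$ and all members on its left. The right count strictly exceeds the left count, and this remains so after the misreports. Hence $y'>\theta$, again a contradiction.
\end{proof}

\paragraph{Normal form of a cut.} When analyzing a fixed cut, we divide all numbers of agents (including $n,n_1,n_2$) by $W_\theta^*$. The expected values of our mechanisms are symmetric in the two facilities and in the two sides, so we assume that facility $1$ has count $1$ on the left. Let $s$ be its count on the right. Let $m\ge k$ be the two counts of facility $2$, in whichever order they occur, and let $L$ and $R$ be the numbers of agents on the left and right. Then $s,m,k\in[0,1]$, $n_1=1+s$, $n_2=m+k$ and $n=L+R$. Since every agent approves some facility,
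\begin{equation}\label{eq:feasible}
L\ge1,\qquad R\le s+m,\qquad \max\{n_1,n_2,1+k\}\le n\le n_1+n_2 .
\end{equation}
We will repeatedly use the quantity
\[E=(1-m)^2+s(s-m)-k(1-k)\]
and the two bounds
\begin{align}
E&\ge(1-m)^2-m^2/4-k(1-k),\label{eq:E1}\\
E&\ge(1-m)(1-2m)+s(s-m)\qquad\text{if }m\le1/2.\label{eq:E2}
\end{align}
The second holds because $k\le m\le1/2$ implies $k(1-k)\le m(1-m)$.

\section{General setting}
\subsection{A group-strategyproof mechanism}
An agent who is offered an approved facility at her own position has no reason to refuse. A refusal can therefore be trusted, and it is safe to use a median afterwards.

\begin{tcolorbox}[title=Offer mechanism]
\begin{enumerate}
\item Draw an agent $i$ and a facility $j$, uniformly and independently.
\item If $i$ approves $j$, output $(j,x_i)$. Otherwise output $(3-j,\med_{3-j})$.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}\label{thm:offer}
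In the general setting, the Offer mechanism is universally group-strategyproof and has approximation ratio $(2+2\sqrt{15})/7$.
\end{theorem}
\begin{proof}
Fix $i$ and $j$. If $i$ truly approves $j$, she has utility $1$. She then belongs to no gaining coalition, and nobody else affects the outcome. If she does not approve $j$, claiming to approve it gives her utility $0$. So a gaining coalition must leave the offer declined, and Lemma~\ref{lem:median} rules it out.

Now fix a cut in normal form. A facility and side with count $w$ are selected through an accepted offer with probability $w/(2n)$. Facility $j$ is offered and declined with probability $(n-n_j)/(2n)$. The expected value is therefore
\begin{equation}\label{eq:offer}
\frac{1+s^2+m^2+k^2+(n-n_2)+(n-n_1)m}{2n}=\frac{1+m}{2}+\frac{E}{2n}.
\end{equation}
Let $v=(\sqrt{15}-1)/4$, so that $2v^2+v=7/4$ and $1/v$ is the claimed ratio. Put $m_0=2v-1=0.4364\ldots$ and $\delta=m-m_0$. Then \eqref{eq:offer} is at least $v$ exactly when $\delta n+E\ge0$.

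If $\delta\le0$, then $n\le1+s+2m$ and \eqref{eq:E2} give
\[\delta n+E\ge 2-2v+(1-2v)s+s^2-4vm+4m^2=\bigl(s-v+\tfrac12\bigr)^2+(2m-v)^2 .\]
If $\delta>0$, we use $n\ge1+k$, \eqref{eq:E1} and $k^2-(1-\delta)k\ge-(1-\delta)^2/4$ to get
\[\delta n+E\ge\Bigl(\frac34-2m_0+\frac34m_0^2\Bigr)+\frac{3m_0-1}{2}\,\delta+\frac{\delta^2}{2},\]
and all three terms are positive. Lemma~\ref{lem:cut} gives the upper bound.

For tightness, place agents with single approvals at $0$ and $1$, with counts tending to $s=v-1/2$ and $m=k=v/2$. Welfare equals value for these instances, since the facility is always placed at $0$ or $1$, and \eqref{eq:offer} tends to $v$.
\end{proof}

\subsection{An optimal mechanism}
On its worst instances, the Offer mechanism builds the less popular facility too often. We correct this with a rule that reacts sharply to popularity. Its location does not depend on the facility, so agents who approve both facilities have no stake in the vote. Define
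\[D=n_1-n_2,\qquad \mu=2\min\{n_1,n_2\}-\max\{n_1,n_2\}.\]

\begin{tcolorbox}[title=Vote mechanism]
\begin{enumerate}
\item If $\mu>0$, let $X=\clip\bigl(\frac12-D(\frac3\mu-\frac2n)\bigr)$. If $\mu\le0$, let $X=0$ when $n_1>n_2$ and $X=1$ otherwise.
\item Draw $U\in[0,1)$ and $\tau\in[\frac7{16},\frac9{16}]$, uniformly and independently.
\item Choose facility $2$ if $U<X$, and facility $1$ otherwise. Build it at the $\lceil\tau n\rceil$-th smallest position among all agents.
\end{enumerate}
\end{tcolorbox}

\begin{lemma}\label{lem:vote}
In the general setting, the Vote mechanism is universally strategyproof.
\end{lemma}
\begin{proof}
We first check that $X$ is nonincreasing in $n_1$ and nondecreasing in $n_2$. Suppose $n_1\ge n_2$. While $\mu=2n_2-n_1$ is positive, the factors $D$ and $3/\mu-2/n$ are nonnegative, increase with $n_1$ and decrease with $n_2$. Once $\mu\le0$ we have $X=0$. The region $n_1\le n_2$ is symmetric, because swapping the facilities replaces $X$ by $1-X$.

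Fix $U$ and $\tau$. An agent's utility is the product of two nonnegative factors. The first indicates whether she approves the chosen facility, and depends only on the reported preferences. It is constant if she approves both facilities, and otherwise the truth maximizes it by monotonicity. The second is one minus her distance from a fixed order statistic of the reported positions, which she can only push away from herself. So the truth maximizes both factors.
\end{proof}

\begin{tcolorbox}[title=Offer-Vote-Median (OVM) mechanism]
\begin{enumerate}
\item With probability $2/3$, run the Offer mechanism.
\item With probability $1/6$, run the Vote mechanism.
\item With probability $1/6$, output $(j,\med_j)$ for a uniformly random facility $j$.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}\label{thm:main}
In the general setting, OVM is universally strategyproof and has approximation ratio $4/3$.
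\end{theorem}

To see where $X$ comes from, suppose that $n_1\ge n_2$, $\mu>0$ and no clipping occurs. Then OVM builds facility $2$ with total probability $\frac12-\frac D{2\mu}=\frac{3n_2-2n_1}{4n_2-2n_1}$. This is the formula of the Mirror mechanism, applied to the less popular facility.

We prove the ratio cut by cut. Fix a cut in normal form; the scaling does not change $X$. The Vote mechanism selects a side containing a fraction $\ell$ of the agents with probability $\clip(8\ell-7/2)$, independently of the facility. So it selects the right side with probability
\[Y=\clip\Bigl(\frac92-\frac{8L}{n}\Bigr)=\clip\Bigl(\frac{9R-7L}{2n}\Bigr),\]
and its expected value is at least $1-X(1-k)-(1-X)Y(1-s)$. The third rule of OVM has expected value $(1+m)/2$. For real $\nu>0$, let
\[B(\nu)=\frac{5m}{2}-1+\frac{2E}{\nu}.\]
By \eqref{eq:offer}, the expected value of OVM is at least $\frac34+\frac16\bigl(B(n)-X(1-k)-(1-X)Y(1-s)\bigr)$. Our goal is thus to show
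\begin{equation}\label{eq:goal}
B(n)\ \ge\ X(1-k)+(1-X)Y(1-s).
\end{equation}
The two terms on the right bound the losses of the Vote mechanism from a wrong facility and from a wrong side. We show that $B$ is nonnegative (Lemma~\ref{lem:zero}), that it covers each loss alone (Lemmas~\ref{lem:side} and~\ref{lem:facility}), and that it covers both together (Lemmas~\ref{lem:minus} and~\ref{lem:plus}).

\begin{lemma}\label{lem:zero}
$B(\nu)\ge0$ whenever $1\le\nu\le1+(4s+7m)/3$. In particular, $B(n)\ge0$.
\end{lemma}
\begin{proof}
We have $\nu B(\nu)=(5m/2-1)\nu+2E$. If $m\ge2/5$, then $\nu\ge1$, \eqref{eq:E1} and $k(1-k)\le1/4$ give $\nu B(\nu)\ge\frac12-\frac32m(1-m)>0$. If $m<2/5$, the upper bound on $\nu$ and \eqref{eq:E2} give
\[\nu B(\nu)\ge2\Bigl(s-\frac{1-m}{3}\Bigr)^2+\frac{173m^2-97m+14}{18}>0,\]
since $97^2<4\cdot173\cdot14$. Finally, $1\le n\le1+s+2m$ by \eqref{eq:feasible}.
\end{proof}

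From now on, write $S=s+m$ and $(\alpha,\beta,\gamma)=(s-\frac12,\,m-\frac12,\,k-\frac12)$. In these variables, $E=\frac12\alpha-\frac32\beta+\alpha^2-\alpha\beta+\beta^2+\gamma^2$. Expanding gives
\begin{equation}\label{eq:Q}
Q:=(1+S)B(1+S)-\frac{9S-7}{2}(1-s)=\frac{13}2\alpha^2+5\alpha\beta+\frac92\beta^2+2\gamma^2\ \ge0 .
\end{equation}

\begin{lemma}\label{lem:side}
Let $L',R'$ be reals with $L'\ge1$ and $7L'/9\le R'\le S$, and let $\nu=L'+R'$. Then $B(\nu)\ge(9/2-8L'/\nu)(1-s)$.
\end{lemma}
\begin{proof}
We must show that $\nu B(\nu)-\frac12(9R'-7L')(1-s)\ge0$. This function is affine in $(L',R')$, and the domain is the triangle with vertices $(1,7/9)$, $(9S/7,S)$ and $(1,S)$. At the last vertex the function equals $Q$. At the other two it equals $\nu B(\nu)$, and Lemma~\ref{lem:zero} applies because
\[\frac{16}9\le\frac{16S}7\le\frac{7S}3\le1+\frac{4s+7m}3.\qedhere\]
\end{proof}

For the next three lemmas we assume $\mu>0$, and we define
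\[\widehat X(\nu)=\frac12-D\Bigl(\frac3\mu-\frac2\nu\Bigr),\qquad h=\frac{m+k}2,\qquad e=\frac{m-k}2 .\]
Then $D=1+s-2h$, $\,n_1-2e=D+2k\ge0$, and
\begin{equation}\label{eq:E3}
E=(1-h)D-s(1-s)-e(n_1-2e).
\end{equation}
Also, $\mu=1+s-2D$ if $D\ge0$, and $\mu=1+s+D$ if $D\le0$. Let
\[T=\frac{3D}{2\mu}(2-2h-\mu)=\begin{cases}3D(3D-2s)/(2\mu)&\text{if }D\ge0,\\ 3|D|s/\mu&\text{if }D\le0.\end{cases}\]
We always have $T\ge-3s^2/4$. Indeed, $T$ is negative only if $0<D<2s/3$, and then $\mu\ge2/3$ and $D(3D-2s)\ge-s^2/3$.

For any $\xi\le\widehat X(\nu)$ we have $\xi(1-k)\le\widehat X(\nu)(1-h)+\xi e$. We subtract this from $B(\nu)$ and substitute \eqref{eq:E3}. The terms $2(1-h)D/\nu$ cancel, leaving
\begin{equation}\label{eq:slack}
B(\nu)-\xi(1-k)\ \ge\ s\Bigl(\frac32-\frac{2(1-s)}\nu\Bigr)+T+e\Bigl(\frac52-\xi-\frac{2(n_1-2e)}\nu\Bigr).
\end{equation}

\begin{lemma}\label{lem:facility}
Let $\mu>0$.
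\begin{enumerate}
\item[(a)] If $\nu\ge4/3$ and $\xi\le\min\{1,\widehat X(\nu)\}$, then $B(\nu)\ge\xi(1-k)$.
\item[(b)] $B(n)\ge X(1-k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the right side of \eqref{eq:slack} is at least
\[\tfrac32s^2-\tfrac34s^2+3e^2-\tfrac32se=\tfrac34(s-e)^2+\tfrac94e^2\ge0.\]

For (b), Lemma~\ref{lem:zero} and part (a) leave only the case $X>0$ and $n<4/3$. By \eqref{eq:feasible}, $n_1<4/3$ and $\varepsilon:=1/3-k\in(0,1/3]$. If $D>0$, then $X\le1/2$. Moreover, $X>0$ and $\mu\le n$ then imply $D/\mu<1/2$, that is, $D<n_1/4<1/3$. Whatever the sign of $D$, it follows that $n_2\ge3/4$, and so $e=h-k\ge\varepsilon$.

Apply \eqref{eq:slack} with $\nu=n$ and $\xi=X$. Since $n\ge1+k$ and $k<1/3$,
\[\frac{2(n_1-2e)}n=\frac{2D+4k}{n}\le2\max\{D,0\}+1 .\]
So the bracket multiplying $e$ is at least $1/3$ if $D>0$, and at least $1/2$ if $D\le0$. The last term of \eqref{eq:slack} is thus at least $\varepsilon/3$. Since $\frac32\le\frac2n\le\frac2{1+k}\le\frac32+\frac32\varepsilon$, the other two terms sum to at least $\frac34s^2-\frac32\varepsilon s\ge-\frac34\varepsilon^2\ge-\varepsilon/4$.
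\end{proof}

If $Y>0$, then $R>7L/9$. Together with \eqref{eq:feasible} and $4S\le(1+S)^2$, this gives
\begin{equation}\label{eq:Y}
n\ge\frac{16}9,\qquad Y\le Y^*:=\frac{8S}{1+S}-\frac72\le2S-\frac32=3s-\frac12-D+2e .
\end{equation}

\begin{lemma}\label{lem:minus}
Inequality \eqref{eq:goal} holds if $0<X<1$, $Y>0$ and $D\le0$.
\end{lemma}
\begin{proof}
Here $X=\widehat X(n)\ge1/2$. By \eqref{eq:Y},
\[(1-X)Y(1-s)\le\tfrac12(1-s)\bigl(3s-\tfrac12+|D|+2e\bigr).\]
We use \eqref{eq:slack} with $2/n\le9/8$, $X\le1$ and $1/\mu\ge1/(1+s)\ge1-s$. The left side of \eqref{eq:goal} minus its right side is then at least
\[\frac{21s^2-11s+2}{8}+\Bigl(\frac94e^2-\frac{5+s}8e\Bigr)+(1-s)|D|\Bigl(3s-\frac12\Bigr).\]
The middle term is at least $\frac94e^2-\frac34e\ge-\frac1{16}$. If $s\ge1/6$, the sum is therefore at least $(42s^2-22s+3)/16>0$.

If $s<1/6$, then $|D|<1/4$. Otherwise we would have $\mu<11/12$, hence $3/\mu-2/n>2$ and $\widehat X(n)>1$. So the last term is at least $\frac14(3s-\frac12)$, and the sum is at least $(42s^2-10s+1)/16>0$.
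\end{proof}

\begin{lemma}\label{lem:plus}
Inequality \eqref{eq:goal} holds if $0<X<1$, $Y>0$ and $D>0$.
\end{lemma}
\begin{proof}
Keep $s,m,k$ fixed, and define
\[J(\nu,\eta)=B(\nu)-\eta(1-s)-\widehat X(\nu)\bigl(1-k-\eta(1-s)\bigr).\]
Since $X=\widehat X(n)$, we must show $J(n,Y)\ge0$. The first two steps reduce this to the case $(L,R)=(1,S)$, and the last two settle that case.

\medskip\noindent\emph{Step 1: decreasing $n$.}
The function $J(\nu,Y)$ is affine in $1/\nu$. By \eqref{eq:E3}, its slope is
\[-2\bigl[(1-s)(s-DY)+2e(D+k)\bigr].\]
We claim that the bracket is nonnegative. This is clear if $D\le s$. If $D>s$, then $\mu<1$, so $X>0$ and $2/n\le9/8$ force $D<1/3$. By \eqref{eq:Y}, $DY\le D(3s+2e)\le s+2eD$, which proves the claim.

Let $\nu(\eta)=16/(9-2\eta)$ and $f(\eta)=J(\nu(\eta),\eta)$ for $\eta\in[0,Y^*]$. Note that $\nu(0)=16/9$ and $\nu(Y^*)=1+S$. From $Y\le9/2-8/n$ we get $n\ge\nu(Y)$. Hence $J(n,Y)\ge f(Y)$.

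\medskip\noindent\emph{Step 2: concavity.}
Both $B(\nu(\eta))$ and $\widehat X(\nu(\eta))$ are affine in $\eta$, and the latter has slope $-D/4$. So $f$ is a polynomial of degree at most two, with coefficient $-D(1-s)/4\le0$ on $\eta^2$, and it is concave. We also have $\widehat X(\nu(Y))\ge X>0$. Let $\eta_1$ be the largest $\eta\in[Y,Y^*]$ with $\widehat X(\nu(\eta))\ge0$. It suffices to show $f(0)\ge0$ and $f(\eta_1)\ge0$.

As $\mu\le2$, we have $\widehat X(16/9)\le1/2$, so $f(0)\ge0$ by Lemma~\ref{lem:facility}(a). If $\widehat X(\nu(\eta_1))=0$, then $f(\eta_1)\ge0$ by Lemma~\ref{lem:side} with $(L',R')=(1,\nu(\eta_1)-1)$. In the remaining case, $\eta_1=Y^*$ and $\xi:=\widehat X(1+S)\in(0,1/2]$. Then $(1+S)f(Y^*)=Q-\xi K$, where
\[K=(1+S)(1-k)-\frac{9S-7}2(1-s)=\frac12-\frac34\alpha-\frac74\beta-2\gamma+(\alpha+\beta)\Bigl(\frac92\alpha-\gamma\Bigr).\]

\medskip\noindent\emph{Step 3: $n_1$ and $n_2$ are close.}
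Let $d=D/n_2$. Then $\mu=(1-d)n_2$, so $d\in(0,1)$. Also $1+S=n_1+m\ge(3/2+d)n_2$. Therefore
\[\xi\le\frac12-\frac{3d}{1-d}+\frac{4d}{3+2d}=\frac23-\frac{10d}3-\frac{(3-32d+90d^2)+d(1-12d+40d^2)}{6(1-d)(3+2d)}.\]
Both quadratics in the numerator have negative discriminant, so $\xi\le2/3-10d/3$. Equivalently,
\begin{equation}\label{eq:close}
n_1\le\Bigl(\frac65-\frac{3\xi}{10}\Bigr)n_2 .
\end{equation}

\medskip\noindent\emph{Step 4: two quadratic inequalities.}
Define
\[\Lambda(z)=Q-zK+\frac34\Bigl(n_1-\Bigl(\frac65-\frac{3z}{10}\Bigr)n_2\Bigr).\]
By \eqref{eq:close}, $Q-\xi K\ge\Lambda(\xi)$. Since $\Lambda$ is affine in $z$, it is enough to show that $\Lambda(0)$ and $\Lambda(1/2)$ are nonnegative. We substitute \eqref{eq:Q}, $n_1=3/2+\alpha$ and $n_2=1+\beta+\gamma$. All decimals in the following identities are exact. First,
\begin{align*}
\Lambda(0)&=6.5\alpha^2+5\alpha\beta+4.5\beta^2+2\gamma^2+0.75\alpha-0.9\beta-0.9\gamma+0.225\\
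&=2.5(\alpha+\beta-0.05)^2+[4\alpha^2+\alpha]+[2\beta^2-0.65\beta]+[2\gamma^2-0.9\gamma]+0.21875 .
\end{align*}
The three brackets are at least $-0.063$, $-0.053$ and $-0.102$, so $\Lambda(0)>0$. Second,
\begin{align*}
\Lambda(1/2)&=4.25\alpha^2+2.75\alpha\beta+4.5\beta^2+2\gamma^2+0.5(\alpha+\beta)\gamma\\
&\qquad+1.125\alpha+0.0875\beta+0.2125\gamma+0.0875\\
&=0.25(\alpha+\beta+\gamma+0.15)^2+1.125(\alpha+\beta+0.1)^2+0.070625\\
&\qquad+[2.875\alpha^2+0.825\alpha]+[3.125\beta^2-0.2125\beta]+[1.75\gamma^2+0.1375\gamma].
\end{align*}
The three brackets are at least $-0.06$, $-0.004$ and $-0.003$, so $\Lambda(1/2)>0$.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lottery over the three rules does not depend on the reports. So OVM is universally strategyproof by Theorem~\ref{thm:offer} and Lemmas~\ref{lem:median} and~\ref{lem:vote}. We verify \eqref{eq:goal} for an arbitrary cut in normal form.
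\begin{itemize}
\item If $X=0$, use Lemma~\ref{lem:zero} when $Y=0$, and Lemma~\ref{lem:side} with $(L',R')=(L,R)$ when $Y>0$.
\item If $X>0$ and $\mu\le0$, then $X=1$ and $n_2\ge2n_1\ge2$, so $k=1$. The right side of \eqref{eq:goal} is $0$, and Lemma~\ref{lem:zero} applies.
\item If $\mu>0$, and $X=1$ or $Y=0$, use Lemma~\ref{lem:facility}(b).
\item Otherwise $0<X<1$ and $Y>0$, and Lemma~\ref{lem:minus} or Lemma~\ref{lem:plus} applies.
\end{itemize}
By Lemma~\ref{lem:cut}, the ratio is at most $4/3$. Theorem~\ref{thm:lower} below shows that it is not smaller.
\end{proof}

\section{Known-preferences setting}
We next show that OVM is optimal among universally strategyproof mechanisms, even among those that are told the preferences. The instances are the ones that \citet{DFV} use against Random-Median mechanisms. We only need to apply their deterministic argument to each mechanism in the support.

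\begin{theorem}\label{thm:lower}
Every universally strategyproof mechanism has approximation ratio at least $4/3$ in the known-preferences setting, and hence also in the general setting.
\end{theorem}
\begin{proof}
Let $\varepsilon\in(0,1/2)$. In instance $I$, each facility has two agents who approve only that facility, one at $\varepsilon$ and one at $1-\varepsilon$. Some facility $j$ is chosen with probability at most $1/2$. Obtain $I'$ by moving the approver of $j$ from $\varepsilon$ to $1-\varepsilon$.

A deterministic strategyproof mechanism that chooses $j$ in $I'$ must also choose it in $I$. Otherwise the agent at $\varepsilon$ could raise her utility from $0$ to at least $\varepsilon$. Thus $j$ is chosen in $I'$ with probability $p\le1/2$. In $I'$ the optimal welfare is $2$, and the other facility yields at most $1+2\varepsilon$. The expected welfare is at most $2p+(1-p)(1+2\varepsilon)\le3/2+\varepsilon$. Letting $\varepsilon\to0$ completes the proof.
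\end{proof}

\section{Random Dictatorship with proportional tie-breaking}
Cuts also settle the conjecture of \citet{DFV}. It concerns the following mechanism, which they observed to be strategyproof in the general setting.

\begin{tcolorbox}[title=Random Dictatorship with proportional tie-breaking]
\begin{enumerate}
\item Draw a uniformly random agent $i$, and use $x_i$ as the location.
\item If she approves one facility, build it. If she approves both, build facility $j$ with probability $n_j/(n_1+n_2)$.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}\label{thm:rd}
Random Dictatorship with proportional tie-breaking has approximation ratio $3/2$.
\end{theorem}
\begin{proof}
Fix a cut in normal form. Let $a,b,c$ count the agents on the left who approve only facility $1$, only facility $2$, and both, so $a+c=1$. Define $a',b',c'$ likewise on the right. Let $q=n_2/(n_1+n_2)$ and $g=c(1-c)\le1/4$. Put $u=a'+c'/2-1/3$ and $w=b'+c'/2-1/3$.

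Let $V$ be the expected value. Dictators on the left contribute $1-qg+b^2+(1+q)bc$ to $nV$. Those on the right contribute at least $a'(a'+c')+b'(b'+c')+c'^2$. Since $n=1+b+a'+b'+c'$,
\[n\Bigl(V-\frac23\Bigr)\ge\Bigl[u^2+w^2+\frac{c'^2}2\Bigr]+\Bigl[\Bigl(b-\frac13\Bigr)^2+(1+q)bc-qg\Bigr].\]
The second bracket is affine in $q$. It is nonnegative at $q=0$, and at $q=4/9$ it equals $((3b+2c-1)^2+bc)/9$. So $V\ge2/3$ when $q\le4/9$.

If $q>4/9$, then $n_1+n_2>9/5$, because $n_1\ge1$. Hence
\[q-\frac49=\frac{5n_2-4n_1}{9(n_1+n_2)}\le\frac1{16}\Bigl(5b+5c-\frac{11}3+5w-4u+\frac{c'}2\Bigr).\]
Completing squares gives
\[u^2+w^2+\frac{c'^2}2-\frac g{16}\Bigl(5w-4u+\frac{c'}2\Bigr)\ge-\frac{83}8\Bigl(\frac g{16}\Bigr)^2\ge-\frac g{48}.\]
We also have $qbc\ge5bg/16$ and $\frac49-\frac{11}{48}+\frac1{48}<\frac14$. Therefore
\[n\Bigl(V-\frac23\Bigr)\ge\Bigl(b-\frac13\Bigr)^2+bc-g\Bigl(\frac14+\frac c3\Bigr)\ge\frac c3-\frac{c^2}4-g\Bigl(\frac14+\frac c3\Bigr)=\frac{c(1-2c)^2}{12}\ge0 .\]
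Lemma~\ref{lem:cut} gives the upper bound.

The matching instance is that of \citet[Theorem 5.6]{DFV}. All approvals are single. Facility $1$ has three approvers at $0$ and one at $1$, and facility $2$ has one at each endpoint. The optimal welfare is $3$ and the expected welfare is $2$.
\end{proof}

\section{Conclusion and open problems}
For choosing one of two facilities, the best ratio of a universally strategyproof mechanism is exactly $4/3$ in the general and known-preferences settings. Three questions remain. First, can a mechanism that is only strategyproof in expectation beat $4/3$ in the general setting? Such a mechanism may trade the probability of a facility against its location, which the proof of Theorem~\ref{thm:lower} does not address. Second, the best ratio of a universally group-strategyproof mechanism in the general setting lies between $4/3$ and $(2+2\sqrt{15})/7$, and we do not know its value. Third, with known positions we have lowered the upper bound from $3/2$ to $4/3$ without using that the positions are public, so a better mechanism may well exist there.

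\end{document}
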